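# Gradient Coding Is Complete: Nonlinear Decoders, General Stragglers and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient codes store raw samples and decode linearly. We prove that, for almost every loss, dropping these restrictions gains essentially nothing. Consider any one-round scheme that recovers the exact gradient under an arbitrary family of straggler patterns, using arbitrary piecewise smooth encoders and decoders. After setting aside a number of samples that does not grow with the dataset, it can be replaced by a gradient code with the same communication and no more storage at any worker. We then compare these schemes with schemes that tell the workers who the stragglers are. For $n$ workers and large datasets, the lack of feedback costs a factor $O(\log n)$ in load for every family of patterns, and a factor $\Omega(\log n/\log\log n)$ for some.

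## 1 Introduction

We ask whether the gradient codes of Tandon, Lei, Dimakis and Karampatziakis [1] are the only way to tolerate stragglers in one round. A small example shows why the answer is not obvious. Take three workers, any one of which may fail. A gradient code gives each worker two thirds of the data, and [1] shows that no balanced placement of raw data does better.

Now let the samples be positive numbers $x_1,\dots,x_d$, with $d$ even, and let the loss be $-\log(\beta+x)$. Write

$$P(\beta)=\prod_j(\beta+x_j)=\beta^d+\beta^{d/2}P_1(\beta)+P_2(\beta),\qquad \deg P_1,\deg P_2<d/2.$$

The workers store the coefficients of $P_1$, $P_2$ and $P_1+P_2$. Each returns the value and the derivative of its polynomial at $\beta$. Any two replies give the gradient $-P'(\beta)/P(\beta)$, although each worker stores only $d/2$ numbers. With $n$ workers and $s$ stragglers, an MDS code reduces the total storage from $(s+1)d$ to $nd/(n-s)$. So a nonlinear encoder and a nonlinear decoder can remove almost all of the replication, even for a loss that is not a polynomial.

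Our main result is that such losses are exceptional. For almost every loss, and for explicit ones such as a gamma regression loss, **every one-round scheme contains a gradient code**. The Jacobians of the decoders form the matrix $A$ of [1]. There is a matching matrix $B$ that assigns to each worker only samples which it can locally reconstruct from its own storage.

This holds for every family of straggler patterns and all storage sizes and message lengths. Lower bounds for gradient codes therefore become lower bounds for all schemes. For instance, suppose samples and messages have the size of a gradient. Then tolerating $s$ stragglers requires total storage equal to at least $(s+1)(d-n)$ samples. Proofs are collected in the appendix.

### 1.1 The Effects of Feedback

A central message of [1] is that workers need not be told who the stragglers are. It was established for raw data and for the family of all sets of $s$ stragglers. Real failures may instead follow racks, switches or pricing zones.

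We study arbitrary families of patterns. For large datasets, one linear combination per worker always achieves the optimal load with feedback up to a factor $O(\log n)$, and $O(\log n)$ combinations achieve it up to a constant. Both bounds are optimal up to a factor $O(\log\log n)$, even among nonlinear schemes.

For datasets of size polynomial in $n$ the gap can be far larger. With $n/2$ stragglers, feedback permits storage overhead $O(\log n)$, while our main theorem forces $\Omega(n)$ without it.

### 1.2 Related Work

The bound $s+1$ of [1] was extended to shorter messages by Ye and Abbe [2], and to heterogeneous placements in [3]. These results assume that workers store raw partitions. Feedback is used in [4] to exploit partial work.

Coding the data goes back to Lee et al. [5] for linear maps. Li et al. [6] beat gradient coding for least squares, and give a converse that corresponds to overhead $n/(n-s)$. Lagrange coding [7] handles polynomial maps, with a converse for linear encoders. Rudow et al. [8] go below that converse using data-dependent encoders, and Kosaian et al. [9] learn nonlinear encoders and decoders for approximate recovery. Blackwell and Wootters [10] prove limits on evaluating quadratic functions of Reed–Solomon coded data. We know of no published converse of order $s$ that allows both nonlinear encoders and nonlinear decoders.

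Counting smooth real-valued messages follows Abelson [11] and Luo and Tsitsiklis [12]; see [13] for recent work. Two of our ideas have precedents in work on Hilbert's thirteenth problem: differential transcendence as an obstruction [14], and the study of linear superpositions with variable weights [15]. The operator in Lemma 4 comes from a standard filtration argument for $D$-modules [16], which we give in full. The scheme of Section 4.1 combines randomized rounding [17] with the relation between matchings and generic rank [18].

## 2 Preliminaries

A dataset is $D=(x_1,\dots,x_d)\in\mathcal X^d$ and a model is $\beta\in\mathcal B$. Here $\mathcal X\subseteq\mathbb R^p$ and $\mathcal B\subseteq\mathbb R^q$ are nonempty, connected and open. The loss $\ell(\beta;x)$ is real analytic, and the master wants

$$g=\sum_{j=1}^d g_j,\qquad g_j=\nabla_\beta\ell(\beta;x_j).$$

Labels may be fixed to a common value, since restricting the datasets only strengthens a lower bound.

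### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The possible sets of non-stragglers form a family $\mathcal F$ of nonempty subsets of $[n]$, and $f=|\mathcal F|$. The Jacobian of a map $V$ is $V'$. Row and column spaces are written $\operatorname{row}$ and $\operatorname{col}$. The all-ones matrix is $\mathbf 1$ and the identity is $\mathrm{Id}$. Smooth means $C^\infty$.

### 2.2 The General Setup

In a **scheme** for $\mathcal F$, worker $i$ stores $E_i(D)\in\mathbb R^{m_i}$, which is computed before $\beta$ is known. Given $\beta$, it sends

$$y_i=\phi_{i,\beta}(E_i(D))\in\mathbb R^{c_i}.$$

For each $I\in\mathcal F$ there is a decoder with $\psi_{I,\beta}\big((y_i)_{i\in I}\big)=g$ for all $D$ and $\beta$. All these maps may depend on the loss. We put $y=(y_1,\dots,y_n)$ and $C=\sum_i c_i$.

Some regularity is needed, because interleaving digits packs a whole dataset into one real number. Call $D$ *regular* for $\beta$ if each of $E_i,\phi_{i,\beta},\psi_{I,\beta}$ agrees with a smooth map on the inputs that arise from some neighborhood of $D$. The scheme is **piecewise smooth** if the regular datasets are dense for every $\beta$. No regularity in $\beta$ is required.

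**Lemma 1.** *A scheme is piecewise smooth if its maps are computed by terminating programs that use real constants, comparisons, and smooth operations on open domains.*

This includes all real linear codes, the example of Section 1, and ReLU networks. From now on all schemes are piecewise smooth.

Worker $i$ **holds** sample $j$ at $D$ if, near $D$, the map $E_i$ is smooth and $x_j$ is a smooth function of $E_i$. Comparing ranks shows that a worker holds at most $m_i/p$ samples.

A **gradient code** on $k$ partitions consists of blocks $A_{I,i}\in\mathbb R^{q\times c_i}$, which vanish for $i\notin I$, and blocks $B_{ij}\in\mathbb R^{c_i\times q}$, such that

$$AB=\mathbf 1_{f\times k}\otimes \mathrm{Id}_q. \tag{1}$$

Worker $i$ is *assigned* the partitions $j$ with $B_{ij}\ne0$. It sends $\sum_jB_{ij}g_j$, where $g_j$ is the gradient on partition $j$. The *load* is the largest fraction of partitions assigned to one worker. When all blocks are multiples of the identity, (1) is the equation of [1]. General blocks include the codes of [2].

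Section 3 reduces schemes to gradient codes. Section 4 studies the optimal load for a general family $\mathcal F$.

## 3 Nonlinear Schemes

The derivatives of $-\log(\beta+x)$ satisfy algebraic relations, as do those of a polynomial. The following condition excludes such relations.

**Condition 1 (Richness).** *For every rational point $x\in\mathcal X$, the functions*

$$\beta\mapsto \partial_x^\alpha\partial_{\beta_a}\ell(\beta;x),\qquad a\in[q],\ \alpha\in\mathbb Z_{\ge0}^p,$$

*are algebraically independent over $\mathbb R$.*

Almost every loss is rich, in the following sense.

**Lemma 2.** *Let $\ell_0$ be any analytic loss, let $\varepsilon>0$, and let the coefficients $a_{\gamma\alpha}$ be independent and uniform on $[-1,1]$. With probability one,*

$$\ell_0(\beta;x)+\varepsilon\sum_{\gamma,\alpha}a_{\gamma\alpha}\frac{\beta^\gamma x^\alpha}{\gamma!\,\alpha!}$$

*satisfies Condition 1.*

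In particular, any method that works for all losses, as gradient coding does, is subject to the next theorem.

**Theorem 1 (Completeness).** *Let $\ell$ satisfy Condition 1, and consider any scheme for any family $\mathcal F$. There is a gradient code for $\mathcal F$ such that:*

1. *its partitions are single samples, and it covers at least $d-C/p$ of the $d$ samples;*
2. *worker $i$ sends $c_i$ numbers and is assigned at most $m_i/p$ samples.*

*Moreover, for each $D$ in a dense open set, the code can be chosen so that workers are assigned only samples that they hold at $D$.*

Some exceptional samples are unavoidable. If the dataset fits in the messages, the workers can forward an erasure code of it and let the master compute the gradient.

Differentiating a scheme with respect to the data does not prove the theorem. That yields a scheme for a linear function, and linear functions need no replication. We differentiate with respect to the *loss* instead. The storage stays fixed, the decoders become linear, and richness lets us vary the gradient of one sample by an arbitrary function. We then show that workers who do not hold that sample can account for only a finite-dimensional space of such variations in a suitable direction.

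### 3.1 Any $s$ Stragglers

**Corollary 1.** *Let $\ell$ satisfy Condition 1. If a scheme tolerates any $s$ stragglers and every worker sends $c$ numbers, then*

$$\sum_i m_i\ \ge\ \big(s+\lceil q/c\rceil\big)(dp-nc).$$

Thus, as $d$ grows, the codes of [1] and [2] are storage-optimal among all schemes, with the exact constant.

### 3.2 Generalized Linear Models

Let $\beta=(u,b)$, so that $q=p+1$, and let $\ell(\beta;x)=\Lambda(u\cdot x+b)$ with $\Lambda$ analytic on an open interval. Such a loss is not rich, but a condition on $\Lambda$ alone suffices.

**Theorem 2.** *Suppose $\Lambda',\Lambda'',\dots$ are algebraically independent over $\mathbb R$. Then Theorem 1 holds with $d-C-2^np$ in place of $d-C/p$. In addition, at each $D$ in a dense open set, all but $C$ samples are held by some member of every $I\in\mathcal F$. In particular, tolerating any $s$ stragglers requires*

$$\sum_i m_i\ge(s+1)(d-C)p.$$

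An example is $\Lambda(t)=\log\Gamma(t)-\eta t$ on $t>0$. Up to a constant, this is the convex negative log-likelihood of a gamma distribution with shape $t$ and unit scale. It qualifies by Hölder's theorem that $\Gamma$ satisfies no algebraic differential equation [19].

## 4 General Stragglers

A *transversal* of $\mathcal F$ is a set of workers that meets every $I\in\mathcal F$. Define

$$\rho^*(\mathcal F)=\min_\pi\max_i\ \Pr_{T\sim\pi}[i\in T],$$

where $\pi$ ranges over distributions on transversals. For an integer $\kappa\ge1$, let $\rho_\kappa(\mathcal F)$ be the infimum of the loads of gradient codes with all $c_i=\kappa q$. By (1), the workers assigned to a partition form a transversal, so $\rho_\kappa\ge\rho^*$.

In a scheme *with feedback*, the messages may also depend on $I$, while the storage may not. The two quantities above are the optimal loads with and without feedback.

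**Corollary 2.** *Fix $\mathcal F$, $\kappa$, and a loss covered by Theorem 1 or 2. As $d\to\infty$, the least value of $\max_i m_i/(dp)$ over schemes with $c_i=\kappa q$ tends to $\rho_\kappa(\mathcal F)$. Over schemes with feedback it tends to $\rho^*(\mathcal F)$.*

For any $s$ stragglers, both equal $(s+1)/n$ by [1]. We now compare them in general.

### 4.1 Grouped Repetition Scheme

The construction is as follows.

- Draw $K=\lceil 3\ln(2n)/\rho^*\rceil$ independent transversals from an optimal $\pi$.
- Form $k=\lfloor K/r\rfloor$ disjoint groups of $r=\lceil 2K\rho^*/\kappa\rceil$ draws each.
- Assign partition $j$ to every worker that lies in a transversal of group $j$.
- Let each worker send $\kappa$ combinations of its partial gradients, with independent Gaussian coefficients that are fixed in advance.

**Theorem 3.** *For every family $\mathcal F$ on $n$ workers and every $\kappa\ge1$,*

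$$\rho_\kappa(\mathcal F)\le 4\left\lceil\frac{6\ln(2n)+2}{\kappa}\right\rceil\rho^*(\mathcal F).$$

### 4.2 A Family That Needs Feedback

Let $h\ge2$ and $N=h^8$. Take one worker for each $h$-element subset of $[N]$, so $n=\binom Nh$. Let $\mathcal F_h$ consist of the collections of workers whose union is $[N]$.

**Theorem 4.** *For every $\kappa\ge1$,*

$$\frac{\rho_\kappa(\mathcal F_h)}{\rho^*(\mathcal F_h)}\ \ge\ \frac{h}{48\kappa}\ \ge\ \frac{\ln n}{384\,\kappa\ln\ln n}.$$

By Corollary 2, coding the data and decoding nonlinearly do not reduce this gap.

### 4.3 Smaller Datasets

The number of exceptional samples in Theorem 1 does not depend on $f$. This is special to schemes without feedback.

Take $p=q$, $n$ even, $s=n/2$ and $d=n^3$. Place each sample on $\lceil\log_2d\rceil$ independently chosen workers. A fixed set of stragglers contains all copies of a given sample with probability at most $1/d$. It therefore causes the loss of more than $n$ samples with probability at most $1/(n+1)!<2^{-n}$. Hence some placement never loses more than $n$ samples.

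Let every worker also store the checksums $\sum_j j^a x_j$ for $0\le a<n$. Knowing $I$, the survivors divide the surviving samples among their holders. Each sends the gradient and the checksums of its share, and one of them subtracts the stored checksums. The master adds the replies, solves a Vandermonde system for the lost samples, and computes their gradients.

The storage overhead $\sum_i m_i/(dp)$ is $O(\log n)$ and messages have length $(n+1)p$. Without feedback, for a rich loss and the same message length, Corollary 1 forces overhead at least $(1-o(1))n/2$.

## 5 Conclusion

For almost every loss, equation (1) describes all that one-round schemes can achieve on large datasets. For every family of straggler patterns, its solutions come within a logarithmic factor of what feedback allows.

Three questions remain. Our reduction concerns exact real arithmetic, and we do not know its analogue for arbitrary codes on bits. The logistic loss satisfies an algebraic differential equation, so our theorems cover its generic perturbations but not the loss itself. Finally, a factor $\log\log n$ separates Theorems 3 and 4.

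## 6 Appendix - Proofs

### 6.1 Proof of Lemma 1

Fix $\beta$ and run all the programs on $D$. There are countably many possible sequences of comparison outcomes. The datasets that produce a given sequence are defined, within an open set, by finitely many smooth equations and inequalities. They thus form a locally closed set.

A locally closed set with empty interior is nowhere dense. By Baire's theorem, the union of the interiors of these sets is dense. On each interior, every program is a fixed composition of smooth operations. ∎

### 6.2 Proof of Lemma 2

The series defines an entire function. Fix a rational $x$, a list of $k$ derivatives from Condition 1, and a degree bound. Let $M$ be the number of monomials in $k$ variables within that bound, and choose distinct $\beta^1,\dots,\beta^M\in\mathcal B$.

A polynomial can take any prescribed values for finitely many partial derivatives at distinct points. So, after conditioning on all but a suitable finite set of the $a_{\gamma\alpha}$, the $kM$ values of our derivatives at the points $(\beta^l,x)$ are a surjective affine function of the remaining coefficients. They therefore have a joint density.

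Form the $M\times M$ matrix whose $l$th row lists the monomials in the $k$ values at $\beta^l$. Its determinant is a nonzero polynomial in the $kM$ values, so it is almost surely nonzero. Then no relation within the degree bound holds. There are countably many choices of $x$, list and bound. ∎

### 6.3 Proof of Theorem 1

**Choice of the model.** Let $F\subset\mathbb R$ be the field generated by the Taylor coefficients of the maps $E_i$ at all rational datasets near which they are smooth. This field is countable and does not depend on $\beta$.

By Condition 1, a nonzero polynomial over $F$, evaluated on the derivatives at a rational $x$, is a nonzero analytic function of $\beta$. Its zero set has measure zero. Fix $\beta$ outside these countably many sets. Then for every rational $x$,

$$\text{the Taylor coefficients of }\nabla_\beta\ell(\beta;\cdot)\text{ at }x\text{ are algebraically independent over }F. \tag{2}$$

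We drop $\beta$ from the notation.

**Choice of the dataset.** Every nonempty open set of datasets contains a ball on which the scheme is given by fixed smooth maps. On this ball, let $A_{I,i}(D)$ be the Jacobian of $\psi_I$ with respect to $y_i$, evaluated at the messages for $D$. Set it to zero for $i\notin I$. Let $A_i$ be the $i$th block column of $A$, let $A_T$ consist of the block columns in $T\subseteq[n]$, and put $S=\mathbf 1_{f\times1}\otimes\mathrm{Id}_q$.

A continuous matrix function has constant rank near any point where its rank is maximal. So we can shrink the ball until all the matrices $E_i'$, $(E_i,x_j)'$, $y'$ and $A_T$ have constant rank. Choose a rational dataset $D^0$ in it, and write $z=D-D^0=(z_1,\dots,z_d)$.

For $u\in\mathbb R^p$, let $\zeta_{j,u}$ be the linear form $z\mapsto u\cdot z_j$. Let $U_j$ be the space of these forms, and set

$$T_j=\{i:\ U_j\subseteq\operatorname{row}E_i'(D^0)\}.$$

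For $i\in T_j$, the maps $E_i$ and $(E_i,x_j)$ have equal rank throughout the ball. By the constant rank theorem, worker $i$ holds sample $j$ at every point of the ball.

**Derivations.** We identify smooth functions of $D$ with their Taylor series in $R=\mathbb R[[z]]$. No convergence is needed.

A *derivation* of $\mathbb R$ is an additive map $\delta:\mathbb R\to\mathbb R$ with $\delta(ab)=a\,\delta b+b\,\delta a$. It acts on power series coefficient by coefficient. We use the following standard fact [20, Ch. VIII, §5]: given a subfield and a set of reals algebraically independent over it, some derivation vanishes on the subfield and takes any prescribed values on the set.

**Lemma 3.** *Fix $j$ and $u\neq0$ such that $\zeta_{j,u}$ lies neither in $\operatorname{row}y'(D^0)$ nor in $\operatorname{row}E_i'(D^0)$ for any $i\notin T_j$. Let $v\in R^q$. Suppose that for every $h\in\mathbb R[[\tau]]$ some derivation $\delta$ vanishing on $F$ satisfies*

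$$\delta g_j=h(u\cdot z_j)\,v.$$

*Then $Sv(0)\in\operatorname{col}A_{T_j}(D^0)$.*

The proof of this lemma does not use (2).

**The code.** Let $G$ be the set of $j$ with $U_j\not\subseteq\operatorname{row}y'(D^0)$. The spaces $U_j$ are independent and $y'$ has $C$ rows, so $|G|\ge d-C/p$.

Fix $j\in G$. The vectors $u$ excluded by Lemma 3 lie in finitely many proper subspaces of $\mathbb R^p$, so an admissible $u$ exists. By (2), $\delta g_j$ can be prescribed to be any vector of power series in $z_j$. We may therefore apply Lemma 3 with $v$ equal to each standard basis vector. This gives

$$\operatorname{col}S\subseteq\operatorname{col}A_{T_j}(D^0).$$

Hence there are blocks $B_{ij}$, zero for $i\notin T_j$, with $\sum_iA_i(D^0)B_{ij}=S$.

This is equation (1) for the samples in $G$. Each worker is assigned only samples that it holds throughout the ball, hence at most $m_i/p$ samples. The union of the balls obtained in this way is open and dense. ∎

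#### 6.3.1 Proof of Lemma 3

For a smooth map $V$, write $\bar V$ for the Taylor series of $V-V(D^0)$. We need the following fact.

**Lemma 4.** *Let $V_1,\dots,V_t$ be smooth maps of constant rank near $D^0$, with repetitions allowed. Let $\zeta\ne0$ be a linear form outside every $\operatorname{row}V_l'(D^0)$. Fix $w_0,\dots,w_t\in R$ with $w_0\ne0$. Consider the series $h\in\mathbb R[[\tau]]$ for which there are formal power series $H_l$ with*

$$w_0\,h(\zeta(z))=\sum_{l=1}^t w_l\,H_l(\bar V_l).$$

*These series form a finite-dimensional real vector space.*

Passing to Taylor series, the scheme gives identities

$$\bar y_i=\Phi_i(\bar E_i),\qquad Sg=\Psi(\bar y).$$

Here $\Phi_i$ is the centered series of $\phi_i$, and $\Psi$ stacks the series of all the decoders.

Write $H^\delta$ for the result of applying $\delta$ to the coefficients of $H$. If the series $Y_a$ have no constant term, then each coefficient of $H(Y)$ is a finite sum of products. The product rule therefore gives

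$$\delta\big(H(Y)\big)=H^\delta(Y)+\sum_a(\partial_aH)(Y)\,\delta Y_a.$$

If $\delta$ vanishes on $F$, then $\delta\bar E_i=0$. Applying the last formula twice yields

$$S\,\delta g=\Psi^\delta(\bar y)+\sum_i A_i\,\Phi_i^\delta(\bar E_i). \tag{3}$$

The matrices $A_i$ have entries in $R$ and do not depend on $\delta$.

Suppose the conclusion fails. Then some row vector $\mu^0$ satisfies $\mu^0A_{T_j}(D^0)=0$ and $\mu^0Sv(0)\ne0$. Since $A_{T_j}$ has constant rank, $\mu^0$ extends to a smooth row vector $\mu(D)$ with $\mu A_{T_j}=0$ near $D^0$.

Write $g=g_j+g_{-j}$, where $g_{-j}$ depends only on $z_{-j}=(z_{j'})_{j'\ne j}$. Given any $h$, take the derivation from the hypothesis and multiply (3) by $\mu$:

$$(\mu Sv)\,h(u\cdot z_j)=\mu\,\Psi^\delta(\bar y)+\sum_{i\notin T_j}(\mu A_i)\,\Phi_i^\delta(\bar E_i)-(\mu S)\,g_{-j}^\delta(z_{-j}).$$

Expanded in coordinates, this has the form in Lemma 4, with $w_0=\mu Sv\ne0$ and with weights that do not depend on $h$. The maps involved are $y$, $z_{-j}$, and $E_i$ for $i\notin T_j$. They have constant rank, and none of their row spaces contains $\zeta_{j,u}$. Lemma 4 would make $\mathbb R[[\tau]]$ finite-dimensional, a contradiction. ∎

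#### 6.3.2 Proof of Lemma 4

Discard the terms with $w_l=0$. If none remain, then $h=0$.

Let $\mathbb K$ be the fraction field of $R$. Let $\mathcal D$ be the ring of differential operators in $z$ with coefficients in $\mathbb K$, and let $\mathcal D_k$ consist of those of order at most $k$. The associated graded ring is the polynomial ring $\mathbb K[\xi]$ of principal symbols, which is Noetherian.

By constant rank, there is a smooth vector field $X_l$ near $D^0$ with $V_l'X_l=0$ and $\zeta(X_l(D^0))\ne0$. As a differential operator, its Taylor series annihilates every $H_l(\bar V_l)$. Hence $L_l=w_l\circ X_l\circ w_l^{-1}$ annihilates $w_lH_l(\bar V_l)$. Its principal symbol $\sigma_l$ satisfies $\sigma_l(\zeta)=\zeta(X_l)\ne0$. Put $\sigma=\sigma_1\cdots\sigma_t$.

The operators $L_l$ need not commute. We construct a common left multiple whose symbol is a power of $\sigma$.

Consider the left module $\mathcal M=\bigoplus_l\mathcal D/\mathcal DL_l$, filtered by the images $\mathcal M_k$ of $(\mathcal D_k)^t$. Its graded module is finitely generated over $\mathbb K[\xi]$ and is annihilated by $\sigma$. So $P_0=L_1\cdots L_t$ satisfies

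$$P_0\,\mathcal M_k\subseteq\mathcal M_{k+t-1}. \tag{4}$$

Let $e=(1,\dots,1)\in\mathcal M_0$ and $\mathcal N_k=\mathcal De\cap\mathcal M_k$. The graded module of this filtration is a submodule of the graded module of $\mathcal M$. It is thus generated by the classes of finitely many elements $Q_ae\in\mathcal N_{k_a}$, with $k_a\ge0$.

Let $b\ge0$ bound the orders of the $Q_a$. Subtracting leading terms and inducting on $k$, starting from $\mathcal N_{-1}=0$, we get

$$\mathcal N_k=\sum_a\mathcal D_{k-k_a}Q_ae\subseteq\mathcal D_{k+b}\,e. \tag{5}$$

Set $k=b+1$ and $r=kt$. By (4) and (5),

$$P_0^ke\in\mathcal N_{r-k}\subseteq\mathcal D_{r-1}e.$$

So $P_0^ke=Qe$ for some $Q$ of order less than $r$. The operator $P=P_0^k-Q$ has principal symbol $\sigma^k$. It satisfies $Pe=0$, which means that $P\in\mathcal DL_l$ for every $l$.

Applying $P$ to the identity in the lemma gives

$$\sum_{m=0}^r a_m\,h^{(m)}(\zeta(z))=0.$$

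The coefficients $a_m\in\mathbb K$ do not depend on $h$, and $a_r=w_0\,\sigma(\zeta)^k\ne0$. Hence the Wronskian of any $r+1$ solutions vanishes at $\tau=\zeta(z)$. Since $\zeta\neq0$, it vanishes in $\mathbb R[[\tau]]$.

Linearly independent power series have a nonzero Wronskian. Indeed, after a change of basis their orders of vanishing are distinct, and the lowest coefficient of the Wronskian is then a nonzero multiple of a Vandermonde determinant. The space of solutions therefore has dimension at most $r$. ∎

### 6.4 Proof of Corollary 1

Take the code from Theorem 1 and one of its samples $j$. For every $I$ of size $n-s$ we have $\sum_{i\in I}A_{I,i}B_{ij}=\mathrm{Id}_q$, and each term has rank at most $c$. So every such $I$ contains at least $\lceil q/c\rceil$ workers assigned to $j$. It follows that at least $s+\lceil q/c\rceil$ workers are assigned to $j$.

Summing over the samples gives $\sum_im_i/p\ge(s+\lceil q/c\rceil)(d-nc/p)$. ∎

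### 6.5 Proof of Theorem 2

Define $F$ as in Section 6.3. For each $i$, each $j$, and each rational $D$ near which $E_i$ is smooth, the set $\{u:\zeta_{j,u}\in\operatorname{row}E_i'(D)\}$ is a subspace of $\mathbb R^p$. Choose $u\ne0$ in the projection of $\mathcal B$, outside all of these countably many subspaces that are proper.

Next choose $b$, with $(u,b)\in\mathcal B$, so that for every rational $x$ the numbers $\Lambda^{(m)}(u\cdot x+b)$, $m\ge1$, are algebraically independent over $F(u)$. This excludes only countably many $b$, because a nonzero analytic function of one variable has countably many zeros.

For this model, choose a ball and $D^0$ as in Section 6.3. Write $\tilde x_j=(x_j,1)$. We may also require that any $p+1$ of the vectors $\tilde x_j^0$ are linearly independent.

Let $G_0=\{j:\zeta_{j,u}\notin\operatorname{row}y'(D^0)\}$. The $d$ forms $\zeta_{j,u}$ are independent, so $|G_0|\ge d-C$. By our choice of $u$, the conditions on $\zeta_{j,u}$ in Lemma 3 hold for every $j\in G_0$. Also,

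$$g_j=(x_j^0+z_j,\,1)\sum_{m\ge0}\frac{\Lambda^{(m+1)}(u\cdot x_j^0+b)}{m!}\,(u\cdot z_j)^m.$$

A derivation vanishing on $F(u)$ can send the coefficients of this sum to any values. Lemma 3 therefore applies with $v=(x_j^0+z_j,1)$, and gives

$$S\tilde x_j^0\in\operatorname{col}A_{T_j}(D^0)\qquad(j\in G_0).$$

Since $\tilde x_j^0\ne0$ and $A_{I,i}=0$ for $i\notin I$, the set $T_j$ meets every $I\in\mathcal F$. This proves the second assertion. For $s$ stragglers it gives $|T_j|\ge s+1$, and hence the storage bound.

Finally, group the samples of $G_0$ by the set $T_j$. Discard the groups with at most $p$ members, which removes at most $2^np$ samples. In each remaining group the vectors $\tilde x_j^0$ span $\mathbb R^q$, so $\operatorname{col}S\subseteq\operatorname{col}A_{T_j}(D^0)$. We construct $B$ as in Section 6.3. ∎

### 6.6 Proof of Corollary 2

Without feedback, Theorem 1 or 2 turns a scheme into a gradient code of load at most $\max_im_i/(p(d-O(1)))$. Conversely, any fixed gradient code can be used with partitions of nearly equal size.

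With feedback, fixing $I$ gives a scheme for the family $\{I\}$. These $f$ schemes have the same storage maps. Take $D$ in the intersection of their dense open sets. For each $I$, all but $O(1)$ samples are held at $D$ by a member of $I$. So, for all but $O(1)$ samples, the set of holders is a transversal. The empirical distribution of these transversals gives $\max_im_i/p\ge(d-O(1))\rho^*$.

Conversely, place the samples on transversals in the proportions of an optimal $\pi$, up to rounding. Given $I$, each sample is processed by its first surviving holder, and each worker sends the sum of its gradients. ∎

### 6.7 Proof of Theorem 3

Put $\nu=K\rho^*$, so that $3\ln(2n)\le\nu\le3\ln(2n)+1$. It suffices to achieve load $4r\rho^*$. If $K<r$, this exceeds $1$, and giving all the data to every worker suffices. Assume $K\ge r$, so that $k\ge K/(2r)$.

The number of drawn transversals that contain a given worker has mean at most $\nu$. By the Chernoff bound, it exceeds $2\nu$ with probability at most $e^{-\nu/3}\le1/(2n)$. With probability at least $1/2$, no worker exceeds $2\nu$. In that case the load is at most $2\nu/k\le4r\rho^*$.

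Fix $I\in\mathcal F$ and a set $J$ of partitions. Each of the $r|J|$ transversals in the groups of $J$ contains a member of $I$. So at least $r|J|/(2\nu)\ge|J|/\kappa$ members of $I$ are assigned a partition in $J$. Together they send at least $|J|$ combinations.

By Hall's theorem, the partitions can be matched to distinct received combinations that involve them. The corresponding $k\times k$ minor is a nonzero polynomial in the Gaussian coefficients. Almost surely these minors are nonzero for all $I$ at once. The master then recovers every partial gradient linearly, and hence their sum. ∎

### 6.8 Proof of Theorem 4

For each $a\in[N]$, the workers containing $a$ form a transversal. Choosing $a$ uniformly gives $\rho^*\le h/N$. Also $h^{7h}\le n\le h^{8h}$, so $h\le\ln n$ and $\ln n\le8h\ln\ln n$. This proves the second inequality.

Put $t=2\kappa+1\le3\kappa$. If $t>h$, the first inequality follows from $\rho_\kappa\ge\rho^*$. Otherwise it suffices to rule out a gradient code of load at most

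$$\rho=\frac{h^2}{16tN}.$$

Suppose such a code exists, with $k$ partitions. Some worker is assigned a partition, so $1/k\le\rho$.

**Cores.** Let $\lambda_j$ be the fraction of workers assigned to partition $j$. Let $\pi_j(a)$ be the same fraction among the workers containing $a$. The average over $j$ of each quantity is at most $\rho$. Call $j$ *light* if $\lambda_j\le2\rho$. At least half of the partitions are light.

The *core* of $j$ is $M_j=\{a:\pi_j(a)\ge1/2\}$. For a uniformly random worker $e$, put $X=|e\cap M_j|$ and $\nu=\mathbb EX=h|M_j|/N$. Then

$$\mathbb EX^2\le\nu+\nu^2,\qquad \mathbb E\big[X\cdot\mathbf 1\{e\text{ is assigned }j\}\big]\ge\nu/2.$$

By Cauchy–Schwarz, $\nu\le4\lambda_j(1+\nu)$. For light $j$ we have $4\lambda_j\le1/2$, so $\nu\le16\rho$. Hence $|M_j|\le h/t$.

**A grid of partitions.** Fill a $t\times t$ grid with independent, uniformly random light partitions. A *line* is a row or a column. The cores in a line have at most $h$ elements in total. Choose a worker containing all of them, by a rule that depends only on that line.

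With positive probability, the following three properties all hold.

- (a) The entries of the grid are distinct. This fails with probability at most $(t^4/2)(2/k)\le t^4\rho$.
- (b) No line's worker is assigned an entry outside its line. By independence, this fails with probability at most $2t\cdot t^2\cdot2\rho$.
- (c) For each $a\in[N]$, at most one entry $j$ has $\pi_j(a)>1/(4t)$. By Markov's inequality, this fails with probability at most $N(t^4/2)(8t\rho)^2=t^4h^4/(8N)\le1/8$.

The first two failure probabilities sum to at most $5t^4\rho<1/2$. Fix a grid with all three properties, and set the gradients of all partitions outside it to zero.

**Isolating lines.** Let $J$ be a row, a column, or the union of one row and one column. Suppose $a$ is not covered by the corresponding one or two workers. Then $a$ lies in no core of $J$, so (c) gives

$$\sum_{j\in J}\pi_j(a)<\frac12+\frac{2t-2}{4t}<1.$$

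Hence some worker containing $a$ is assigned no partition of $J$. Adding one such worker for each uncovered $a$ produces a member of $\mathcal F_h$.

When the gradients outside $J$ vanish, the added workers send zero. So $\sum_{j\in J}g_j$ is a linear function of the messages of the line workers. By (b), those messages involve no grid entry outside $J$. The same identity therefore holds for all values of the grid gradients.

**Counting dimensions.** Let $Y_u$ and $Z_v$ be the messages of the workers for row $u$ and column $v$. Let $g_{uv}$ be the gradient at their crossing. It equals the row sum plus the column sum minus the sum over their union. Thus

$$g_{uv}=P_{uv}Y_u+Q_{uv}Z_v$$

for some matrices $P_{uv}$ and $Q_{uv}$.

The only gradient that can occur in both $Y_u$ and $Z_v$ is $g_{uv}$. Comparing coefficients gives a matrix $\Theta_{uv}$ with

$$P_{uv}Y_u=\Theta_{uv}\,g_{uv},\qquad Q_{uv}Z_v=(\mathrm{Id}_q-\Theta_{uv})\,g_{uv}.$$

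The grid gradients are independent variables, and each message has $\kappa q$ coordinates. Therefore

$$\sum_v\operatorname{rank}\Theta_{uv}\le\kappa q\quad\text{for each }u,\qquad \sum_u\operatorname{rank}(\mathrm{Id}_q-\Theta_{uv})\le\kappa q\quad\text{for each }v.$$

For each cell, the two ranks add up to at least $q$. Summing over the grid gives $t^2q\le2t\kappa q$, which contradicts $t=2\kappa+1$. ∎
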